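# Nearly Tight Bounds for Testing Monotonicity of Distributions: Three Regimes of the Dimension

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 Background

How many samples does it take to decide whether an unknown distribution on the grid $[n]^d$ is monotone? When $n$ is very large compared with the inverse accuracy $1/\epsilon$, the answer is $\Theta(n^{d/2}/\epsilon^2)$, the cost of testing uniformity [ADK15]. Cheng, Kane and Zheng [CKZ24] showed that the problem is harder for small $\epsilon$. Their lower bound and the known upper bound are both exponential in $d$, but the two exponentials have different bases.

In this paper we determine the base for all $n$, $d$ and small $\epsilon$, up to a factor $(\log n)^{o(1)}$. It grows like $d^{3/2}$ until $d\approx\log n$, then like $\sqrt d$ until $d\approx\log^2 n$, and then stops growing. Slightly past that point we determine it up to a constant factor.

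### 1.2 Notation

Throughout, $n\ge3$, logarithms are natural, and $\ell=\log n$. For $\mu>0$ let
$$K(\mu)=\mu^{-1}\log(1+n\mu).$$
This function is decreasing, is at most $n$, and satisfies $K(\mu/a)\le aK(\mu)$ for $a\ge1$. We write $|u|$ for the $\ell_1$ norm of a lattice vector, $\|\tau\|$ for the total variation norm of a signed measure, and $T_m$ for the Chebyshev polynomial of degree $m$.

### 1.3 Our Results

**Definition 1.** A function $f$ on $[n]^d$ or $\{\pm1\}^D$ is *monotone* if $f_x\ge f_y$ whenever $x\le y$ coordinatewise. We write $\operatorname{dist}(f)$ for the least value of $\|f-g\|_1$ over monotone $g$.

The total variation distance from a distribution $p$ to the monotone distributions lies between $\operatorname{dist}(p)/2$ and $\operatorname{dist}(p)$. Let $N^*$ be the number of samples needed to distinguish, with probability $2/3$, monotone distributions on $[n]^d$ from those at total variation distance at least $\epsilon$. We always assume that $\epsilon$ is below a small absolute constant.

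The dimension enters through the quantities
$$\Lambda_\zeta=\max\left\{1,\frac{\ell^2}{\sqrt d\,\max\{1,\ell^{-\zeta}\min(d,\ell)\}}\right\},\qquad
\Lambda_0=\begin{cases}\ell^2/d^{3/2}&d\le\ell,\\ \ell/\sqrt d&\ell\le d\le\ell^2,\\ 1&d\ge\ell^2.\end{cases}$$
Our main result is the following lower bound.

**Theorem 2.** For every $\zeta\in(0,1)$ there is a $c>0$ such that, for all $n,d,\epsilon$,
$$N^*\ \ge\ c\,\frac{n^{d/2}}{\epsilon^2}+\frac{\big(c\,K(\Lambda_\zeta\epsilon)\big)^d}{\epsilon^2\ell^3}.$$

It is nearly optimal in every dimension.

**Theorem 3.** There is an absolute constant $C$ such that, for all $n,d,\epsilon$,
$$N^*\ \le\ C\,\frac{n^{d/2}}{\epsilon^2}+\frac{\big(\lambda\,K(\Lambda_0\epsilon)\big)^d}{\epsilon^2\ell^3},$$
where $\lambda=C$ if $d\ge\ell^2$ and $\lambda=C\log^{12}(2\ell)$ otherwise.

Since $\Lambda_0\le\Lambda_\zeta\le\ell^\zeta\Lambda_0$, the two theorems combine as follows.

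**Corollary 4.**

1. If $\zeta>0$ is fixed and $d\ge\ell^{2+\zeta}$, then $(\epsilon^2N^*)^{1/d}=\Theta\big(\sqrt n+\epsilon^{-1}\log(1+n\epsilon)\big)$.
2. If $1<a<2$ is fixed and $n=\lceil\epsilon^{-a}\rceil$, then as $\epsilon\to0$, uniformly in $d$,
$$(\epsilon^2\ell^3N^*)^{1/d}=\frac{\ell^{o(1)}}{\epsilon}\min\left\{\frac{d^{3/2}}{\ell},\ \sqrt d,\ \ell\right\}.$$

We make no claim about running time.

### 1.4 Prior and Related Works

The problem was introduced in [BKR04] and studied on higher-dimensional grids in [BFRV11]. The best published upper bound we know of is $O\big(n^{d/2}/\epsilon^2+(d\ell/\epsilon^2)^d/\epsilon^2\big)$, from [ADK15]. That paper also proves $N^*=\Omega(n^{d/2}/\epsilon^2)$. The constant there can be taken independent of $d$, by applying the construction of [Pan08] to disjoint pairs of adjacent bins.

For $n$ at least a large multiple of $d\log(1/\epsilon)$, the lower bound of [CKZ24] is
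$$2^{-O(d)}\epsilon^{-2}\log^{-7}(1/\epsilon)\min\big(n/d,\ \epsilon^{-1}\log^{-3}(1/\epsilon)\big)^d.$$
In the setting of Corollary 4(2), these results place the base between $\ell^{-3}/\epsilon$ and $d\ell/\epsilon^2$. Theorem 2 raises the lower base by a factor between $\ell^2$ and $\ell^4$, depending on $d$. The definition in [CKZ24] constrains only pairs that are strictly ordered in every coordinate; Section 3.2 transfers our lower bound to that convention. Related lower bounds are known for general posets [AGPRY19] and for signals in white noise [JN02].

Several of our tools come from earlier work.

- Moment-matched perturbations of a sloped base distribution come from [CKZ24].
- Their duality with polynomials, the Poisson mixture calculation and Chebyshev estimators are standard; see [LNS99, WY19].
- Halfspaces with moment-matched random weights were used for Boolean monotonicity in [CDST15].
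- Geometric partitions go back to [Bir87], and learning followed by a $\chi^2$ test is the approach of [ADK15].
- Lemma 15 uses low-degree concentration in the manner of [BT96].
- Inequality (4) is a grid version of the directed Poincaré inequalities of [Fer24, FF25], and our proof follows their gradient flow idea.

### 1.5 Our Techniques

Divide the grid into about $K(\mu)^d$ cells, with the base density falling by a factor $e^{-\mu}$ from each cell to the next. A monotone distribution then has room for a relative perturbation of size $\mu$ in each cell. Matching $\ell$ moments of a single parameter hides a violation of size $\mu/\ell^2$. We enlarge this in two ways.

First, we hide violations in many directions at once, which gains a factor of up to $\sqrt d$. Second, we allow rare perturbations much larger than $\mu$, and keep the distribution monotone by raising a cone of cells below each of them. Nesting such cones gains a further factor of nearly $\min(d,\ell)$. Independent cones occasionally pile up and break monotonicity. We remove these pile-ups and restore their moments using an independent decoy process.

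The tester learns monotone functions $V\le U$ that bracket the distribution. It then estimates a polynomial that detects violations of size about $(U-V)/\ell^2$ along lines. A weighted Poincaré inequality passes from lines to the grid at a cost of $\sqrt d$.

Section 2 builds the perturbation for one cell. Section 3 assembles the ensembles and proves Theorem 2. Section 4 proves Theorem 3.

## 2 Generic Lower Bound Construction

In Sections 2 and 3, $\zeta$ is fixed, constants may depend on it, and $n$ is sufficiently large. Terms written $o(\cdot)$ refer to $n\to\infty$, uniformly in $d$ and $\epsilon$.

### 2.1 Construction of the Local Perturbations

Let $A\ge10$ be the absolute constant of Lemma 8 below, and put $m=\lceil\ell\rceil$ and $r=\lfloor\ell^{\zeta/6}\rfloor$. Let $J$ be the largest positive integer with $r^{2J+4}\le\min(d,\ell)$. If there is none, or if $d>\ell^4$, let $J=0$. Thus $J=O(1)$. Put
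$$M_j=4\sqrt A\,m\,r^{j-J},\qquad Q=\lceil2M_0\rceil,\qquad D=\min(d,Q^4).$$
Set $s_0=\sigma_0=1$ and $b_0=0$, and for $1\le j\le J$ set
$$s_j=r^{J+j+2},\qquad \sigma_j=(256Ar^2)^j/s_j,\qquad b_j=M_{j-1}/4.$$
Substitution gives $M_0\ge\sqrt\ell$ and, for $1\le j\le J$,
$$s_j\le d\le\ell^4,\quad \sigma_j\le1,\quad b_j\ge\sqrt\ell,\quad s_j=O(b_j/r),\quad b_j/\sigma_j=\Omega(mr).\tag{1}$$
Either $d>\ell^4$ or $r^{2J+6}>\min(d,\ell)$. In both cases $\sqrt D/Q^2=\Omega(1/\Lambda_\zeta)$.

**Definition 5.** A *field* is a finitely supported real function $\phi$ on $\mathbb Z^d\times\{\pm1\}^D$. We call the first argument the *cell*. A field is *$\sigma$-admissible* if it is nonnegative, is monotone on each cell, and satisfies
$$\phi(u,v)\le\phi(u-\mathbf e_i,v')+\sigma\quad\text{for all }u,i,v,v'.$$
Let $\Gamma_j=\{u\le0:|u|<s_j\}$. Let $\mathcal B_j$ be the set of $\sigma_j$-admissible fields that are supported on $\Gamma_j$ and constant on each cell other than $0$.

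Each $\mathcal B_j$ is compact and convex, and contains the zero field. We identify functions on $\{\pm1\}^D$ with fields supported on cell $0$, so $\mathcal B_0$ consists of the monotone functions into $[0,1]$. For signed measures on fields, $\nu\equiv\nu'$ means that every polynomial of degree at most $m$ in the values of the field has the same integral under both.

The goal of this section is the following.

**Proposition 6.** There is a distribution $\xi$ on functions $Z:\{\pm1\}^D\to[0,1]$ with $\mathbb E_\xi[2^{-D}\operatorname{dist}(Z)]=\Omega(1/\Lambda_\zeta)$, and there are signed measures $\tau_j$ on $\mathcal B_j$ with $\|\tau_j\|\le2e^{-b_j}$, such that $\xi\equiv\sum_{j=0}^J\tau_j$.

We will repeatedly use this form of Bernstein's classical growth bound.

**Fact 7.** If $q$ is a polynomial of degree at most $i$ and $z\in\mathbb C$, then $|q(z)|\le e^{2i\sqrt{|z|/R}}\max_{[0,R]}|q|$.

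### 2.2 Hiding Violations in Many Directions

Let $P_i$ denote the homogeneous part of degree $i$ of a polynomial $P$.

**Lemma 8.** There is an absolute constant $A\ge10$ with the following property. Let $M$ be sufficiently large, $Q=\lceil2M\rceil$ and $1\le D\le Q^4$. Then some distribution $\xi$ on functions $Z:\{\pm1\}^D\to[0,1]$ satisfies:

1. $\mathbb E_\xi[2^{-D}\operatorname{dist}(Z)]=\Omega(\sqrt D/Q^2)$.
2. $|\mathbb E_\xi P|\le2$ for every polynomial $P$ such that, on $\mathcal B_0$, $|P|\le1$ and $|P_i|\le e^MA^{-i}$ for all $i$.

*Proof.* Let $\delta=Q^{-2}$ and
$$h(x)=\left(\frac{1-T_Q(1-2x)}{2Q^2x}\right)^2.$$
This polynomial satisfies $h(-\delta)\ge1$, and $h(x)\le\min(1,\delta/x)^2$ on $[0,1]$. If $\deg q\le Q$, Fact 7 applied to $qh$ gives
$$|q(-\delta)|\le e^6\max_{x\in[0,1]}|q(x)|\min(1,\delta/x)^2.$$
By duality, some signed measure $\omega=\omega_+-\omega_-$ on $[0,1]$ has $\int q\,d\omega=q(-\delta)$ for all such $q$, and $\int\max(1,x/\delta)^2\,d|\omega|\le e^6$.

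Let $F_{yes}$ be $\omega_+$, normalized. Let $F_{no}$ be $\omega_-$ plus a unit mass at $-\delta$, normalized. These distributions have the same first $Q$ moments. Under $F_{no}$ the point $-\delta$ has probability at least $e^{-6}$, and the second moment is $O(\delta^2)$.

Let $g(t)=1/(1+e^t)$ and let $a$ be a large absolute constant. Define
$$Z_w(v)=\begin{cases}1&\sum_jv_j<-a/\delta,\\ g\big(\sum_jw_jv_j\big)&|\sum_jv_j|\le a/\delta,\\ 0&\sum_jv_j>a/\delta.\end{cases}$$
If $w\ge0$ then $Z_w\in\mathcal B_0$. We let $\xi$ be the law of $Z_w$ for $w\sim F_{no}^{\otimes D}$.

*Property 1.* For uniform $v$, put $X=\sum_{w_j<0}v_j$ and $Y=\sum_{w_j\ge0}w_jv_j$. For fixed $w$, every monotone function has nonpositive correlation with $\operatorname{sgn}X$, by Harris's inequality. Hence $\mathbb E_\xi[2^{-D}\operatorname{dist}(Z)]\ge\mathbb E[Z_w\operatorname{sgn}X]$.

We have $\mathbb EX^2\ge e^{-6}D$, $\mathbb EX^4\le3D^2$ and $\mathbb EY^2=O(1)$. By the Paley–Zygmund and Chebyshev inequalities, $|X|=\Omega(\sqrt D)$ and $|Y|=O(1)$ hold together with constant probability. Since $\delta\sqrt D\le1$,
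$$\mathbb E[g(Y-\delta X)\operatorname{sgn}X]=\tfrac12\mathbb E[g(Y-\delta|X|)-g(Y+\delta|X|)]=\Omega(\delta\sqrt D).$$
The truncation changes this by at most $D\delta^2/a^2\le\delta\sqrt D/a^2$. We fix $a$ large enough to make that loss negligible.

*Property 2.* Let one weight, say $w_1$, be complex with $|w_1|\le2$, and let the others lie in $[-\delta,1]$. We first show that $Z_w$ has variation $O(1)$ along every maximal chain of the cube.

For real $t$ we have $|g(t\pm w_1)|=O(1)$ and $|g'(t\pm w_1)|=O(e^{-|t|})$. An increasing chain takes at most $a/\delta$ steps in the middle band. Along those steps, $t=\sum_{j\ne1}w_jv_j$ decreases by at most $2a$ in total. So $\int_{-\infty}^te^{-|s|}ds$ has variation at most $2+4a$, and this bounds the variation of $g(t\pm w_1)$ up to a constant. The three steps that enter the band, leave it or flip $v_1$ add $O(1)$.

A bounded real function $Z$ with bounded variation along chains is a difference of two bounded nonnegative monotone functions. Indeed, let $H(v)$ be $\|Z\|_\infty$ plus the largest variation along an increasing chain starting at $v$. Then $H$ and $Z+H$ are nonnegative and monotone. Treating real and imaginary parts separately, we get $Z_w=\sum_{k=1}^4c_kZ_k$ with $Z_k\in\mathcal B_0$ and $|c_k|=O(1)$.

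Such a combination lies in $\mathcal B_0$ when $c\in[0,1/4]^4$. Applying Fact 7 in each $c_k$ gives $|P_i(Z_w)|\le e^M(C_0/A)^i$ for an absolute constant $C_0$. Take $A=\max(10,2C_0)$, so that $|P(Z_w)|\le2e^M$.

Thus $P(Z_w)$ is analytic in $w_1$ and bounded by $2e^M$ on the disc of radius $2$. By Cauchy's estimates it is within $2e^M2^{-Q}$ of a polynomial of degree $Q$ on $[-1,1]$. Changing the weights from $F_{no}$ to $F_{yes}$ one at a time gives
$$|\mathbb E_\xi P|\le1+4Q^4e^M2^{-Q}\le2.\qquad\square$$

### 2.3 Proof of Proposition 6

A polynomial that is not too large on the cones behaves on $\mathcal B_0$ as though its degree were about $M_0$.

**Lemma 9.** Suppose $\deg P\le m$ and $|P|\le e^{b_j}$ on $\mathcal B_j$ for all $j$. Then $|P_i|\le e^{M_j}A^{-i}$ on $\mathcal B_j$ for all $i$ and $j$.

*Proof.* By Cauchy's estimates it suffices to show $|P(z\phi)|\le e^{M_j}$ for $\phi\in\mathcal B_j$ and complex $|z|=A$. For $j=J$, Fact 7 gives the bound $e^{b_J+2m\sqrt A}\le e^{M_J}$.

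Suppose the lemma holds at level $j+1$. Let $\psi$ be the field supported on $\Gamma_{j+1}$ with
$$\psi(u,v)=\sigma_j\min\left\{|u|,\ s_j\frac{s_{j+1}-|u|}{s_{j+1}-s_j}\right\},$$
and put $R=64Ar^2$. We claim that $\alpha\phi+(\alpha+\beta)\psi\in\mathcal B_{j+1}$ for all $\alpha,\beta\in[0,R]$. Consider a step from $u\le0$ to $u-\mathbf e_i$. If $|u|<s_j$, then $\psi$ rises by $\sigma_j$ and $\phi$ falls by at most $\sigma_j$. Otherwise $\phi$ vanishes, and the fall is at most $2R\sigma_js_j/(s_{j+1}-s_j)\le\sigma_{j+1}$. This proves the claim.

The field $z\phi$ corresponds to $(\alpha,\beta)=(z,-z)$. By Fact 7 in each variable, extrapolating a polynomial of degree $i$ from $[0,R]^2$ to this point costs a factor $e^{4i\sqrt{A/R}}=e^{i/(2r)}$.

By induction, $\sum_{i\le M_{j+1}}P_i$ is bounded by $e^{b_{j+1}}+1$ on $\mathcal B_{j+1}$. We extrapolate this sum and each remaining $P_i$ separately:
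$$|P(z\phi)|\le(e^{M_j/4}+1)e^{M_j/2}+\sum_{i>M_{j+1}}e^{M_{j+1}}\big(e^{1/(2r)}/A\big)^i\le e^{M_j}.\qquad\square$$

*Proof of Proposition 6.* Take $\xi$ from Lemma 8 with $M=M_0$. By Lemmas 8 and 9, every $P$ of degree at most $m$ satisfies
$$|\mathbb E_\xi P|\le2\max_j\max_{\mathcal B_j}e^{-b_j}|P|.$$
By the separation theorem, the functional $P\mapsto\mathbb E_\xi P$ is a convex combination of functionals $P\mapsto\pm2e^{-b_j}P(\phi)$ with $\phi\in\mathcal B_j$. Grouping the terms by $j$ gives the measures $\tau_j$. $\square$

## 3 Multidimensional Monotonicity Testing

### 3.1 Construction

Assume for now that $\epsilon\le n^{-1/3}$, and let $\mu=C_1\Lambda_\zeta\epsilon$ for a large constant $C_1$. Then $\mu=o(1)$ and $K(\mu)\ge n^{1/4}$.

Cut an initial segment of $[n]$ into intervals of lengths $2\lceil e^{\mu a}\rceil$ for $a=1,\dots,k$, with $k$ as large as possible. The total length is at most $12(e^{\mu k}-1)/\mu$, so $k=\Omega(K(\mu))$. Products of these intervals are the cells $u\in[k]^d$. Halving a cell in each of the first $D$ coordinates gives subcells $(u,v)$ with $v\in\{\pm1\}^D$.

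Let $\pi$ be the distribution whose mass at each bin of cell $u$ is proportional to $e^{-\mu|u|}$, and which vanishes outside the cells. Since $1\le\lceil e^{\mu a}\rceil e^{-\mu a}\le2$, every cell has mass at most $(2/k)^d$. For a field $f\ge0$ define
$$p_f(x)=\pi(x)\left(1+\frac{\mu f(u,v)}{2J+1}\right)\quad\text{for }x\text{ in subcell }(u,v).$$
Then $\|p_f\|_1\ge1$. If $f$ is $(2J+1)$-admissible, then $p_f$ is monotone, because $e^\mu\ge1+\mu$.

Let $N=c^dk^dm/\mu^2$ for a small constant $c$. By the *data from $f$* we mean independent Poisson counts with means $Np_f(x)$.

**Lemma 10.** Let $f_0\ge0$ be a field. Let $\nu\equiv\nu'$ be distributions on fields with values in $[0,a]$, supported on a fixed set of $t$ cells, where $a^2t\le2^{O(d)}$. If $c$ is small enough, the data from $f_0+\phi$ under $\phi\sim\nu$ and under $\phi\sim\nu'$ are within $n^{-2d}$ in total variation.

*Proof.* Let $\mathcal L_\phi$ be the likelihood ratio against $\phi=0$. Then $\mathbb E_0[\mathcal L_\phi\mathcal L_{\phi'}]=e^{\langle\phi,\phi'\rangle}$ for the bilinear form
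$$\langle\phi,\phi'\rangle=N\sum_x\frac{(p_{f_0+\phi}-p_{f_0})(p_{f_0+\phi'}-p_{f_0})}{p_{f_0}}\le N\mu^2a^2t(2/k)^d\le e^{-5d}m.$$
Expand the exponential. The terms of degree at most $m$ cancel, so
$$\mathbb E_0\Big(\int\mathcal L_\phi\,d(\nu-\nu')\Big)^2\le4\sum_{i>m}\frac{(e^{-5d}m)^i}{i!}\le4n^{-4d}.$$
Cauchy–Schwarz completes the proof. $\square$

We now turn Proposition 6 into a pair of probability distributions. Let $\hat\tau_j=|\tau_j|/\|\tau_j\|$, or the point mass at zero if $\tau_j=0$. Independently, draw $\phi_0$ from $\hat\tau_0$ with probability $1/2$, and for $j\ge1$ draw $\phi_j$ from $\hat\tau_j$ with probability $e^{-b_j}$. A term that is not drawn is zero.

Let $\nu_{yes}$ be the law of $\sum_j\phi_j$. Considering the events on which exactly one term is drawn gives $\nu_{yes}\ge\frac14\sum_je^{-b_j}\hat\tau_j\ge\frac18\sum_j|\tau_j|$. Therefore
$$\nu_{no}=\nu_{yes}+\tfrac18\Big(\xi-\sum_j\tau_j\Big)$$
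is a probability distribution, with $\nu_{no}\equiv\nu_{yes}$ and $\nu_{no}\ge\xi/8$.

Let $F_j$ be the sum over $z\in[k]^d$ of independent copies of $\phi_j$ translated to $z$. The field $F_0$ is $1$-admissible. For $j\ge1$ too many cones may overlap, and the next lemma repairs this.

**Lemma 11.** For $1\le j\le J$ there are random nonnegative fields $Y_j$ and $G_j$ with these properties.

1. $Y_j$ is generated independently of $F_j$ and has $\mathbb EY_j(u,v)=o(1)$. It is constant on each cell outside a random marked set, which contains each cell independently with probability $o(1)$.
2. $G_j$ is $2$-admissible with probability $1-o(1)$.
3. For any $f_0\ge0$, the data from $f_0+F_j+Y_j$ and from $f_0+G_j$ are within $n^{-d}$ in total variation.

*Proof.* Call $z\in[k]^d$ a *seed* if its term in $F_j$ was drawn. Independently, *mark* each cell with probability $\theta=e^{-b_j/2}$. A cell is *occupied* if it is a seed or is marked.

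Join $z$ and $z'$ when $|z-z'|\le2s_j$, so that nonadjacent cells have disjoint cones. By (1), this graph has degree at most $\Delta=(2d+1)^{2s_j}=e^{o(b_j)}$. Put $L=dm$. A vertex lies in at most $(e\Delta)^L$ connected sets of size $L$. So, except with probability $n^d(2e\Delta\theta)^L=o(1)$, every component of the occupied set has at most $L$ cells.

For each connected $S$ with $|S|\le L$ we will define a law $\lambda_S$. It will be carried by $1$-admissible fields that are supported on $S+\Gamma_j$ and constant on each cell outside $S$. The field $Y_j$ is the sum of independent *decoys*, one drawn from $\lambda_S$ for each component $S$ of the marked set with $|S|\le L$. Distinct decoys have disjoint supports, so $Y_j$ is $1$-admissible.

Condition on the occupied set, and let $S$ be one of its components with $|S|\le L$. Let $X_S$ be the sum of the seed terms and decoys belonging to $S$. The fields $X_S$ are conditionally independent, and the law of $X_S$ depends only on $S$. Each cell of $S$ is independently a seed with conditional probability at most $\theta$. This has two consequences.

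- With probability at least $1/2$ there is no seed in $S$, and then $X_S\sim\lambda_S$.
- Call $S$ *crowded* if it has more than $1/\sigma_j$ seeds. By (1), this has probability $\beta_S\le(L\theta)^{1/\sigma_j}=e^{-\Omega(mr)}$.

The field $X_S$ is always $(L+1)$-admissible, and it is $2$-admissible unless $S$ is crowded. Let $\Xi_S$ be its law given that $S$ is crowded.

We define $\lambda_S$ by induction on $|S|$. If $S$ is too small to be crowded, $\lambda_S$ is the point mass at zero. Otherwise, choose $t$ uniformly from $\{0,1,\dots,m\}/(m(L+1))$. Return zero if $t=0$, and otherwise return $t$ times a sample from $\Xi_S$. Sampling from $\Xi_S$ either calls $\lambda_{S'}$ for smaller sets $S'$, or calls $\lambda_S$ once. The recursion therefore ends almost surely, and its output has the required properties.

A decoy is bounded by $Ls_j$, since a line in direction $\mathbf e_1$ meets its support in at most $Ls_j$ cells. Hence $\mathbb EY_j(u,v)\le Ls_j\Delta\theta=o(1)$, which gives property 1.

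Let $\Xi_S^t$ be the law of $tX$ for $X\sim\Xi_S$. Lagrange extrapolation from the $m+1$ values of $t$ to $t=1$ gives
$$\Xi_S\equiv\sum_ta_t\Xi_S^t,\qquad|a_t|\le(m(L+1))^m=e^{O(m\log\ell)}.$$
In the law of $X_S$, replace the crowded part $\beta_S\Xi_S$ by $\beta_S\sum_ta_t\Xi_S^t$. The seedless part is at least $\frac1{2(m+1)}\sum_t\Xi_S^t$, and $\beta_S|a_t|\le\frac1{2(m+1)}$. So the result is a probability distribution. It has the same moments up to degree $m$, and it is carried by $2$-admissible fields.

Let $G_j$ be obtained from $F_j+Y_j$ by making this replacement independently in every occupied component of size at most $L$. Different components have disjoint supports, which gives property 2.

Each replacement involves fields bounded by $\ell^{O(1)}$ on at most $L\binom{d+s_j}{d}\le L4^d$ cells. Since $d\ge r$, we have $\ell^{O(1)}\le2^{O(d)}$. Applying Lemma 10 to the at most $n^d$ components in turn gives property 3. $\square$

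We can now define two ensembles, taking all summands independent.

- In $D_{yes}$, the field is $f=F_0+\sum_{j\ge1}G_j$.
- In $D_{no}$, the field is $f=\sum_z\phi^z+\sum_{j\ge1}Y_j$, where $\phi^z$ is drawn from $\nu_{no}$ and translated to $z\in[k]^d$.

In both cases the distribution to be tested is $p_f/\|p_f\|_1$.

**Lemma 12.** With probability $1-o(1)$, a distribution from $D_{yes}$ is monotone and a distribution from $D_{no}$ is $\epsilon$-far from monotone.

*Proof.* The first statement follows from property 2 of Lemma 11.

In $D_{no}$, each cell $z$ is, independently with probability at least $1/16$, unmarked at all levels and has $\phi^z$ drawn from the mixture component $\xi$. On such a cell, $f$ equals a function $Z\sim\xi$ plus a constant. Put $\chi_z=2^{-D}\operatorname{dist}(Z)$ for these cells and $\chi_z=0$ for the others. The subcell averages of a monotone function are monotone, so
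$$\operatorname{dist}(p_f)\ge\frac{\mu}{2J+1}\sum_z\pi(\text{cell }z)\chi_z.$$
The sum has mean $\Omega(1/\Lambda_\zeta)=\Omega(\ell^{-2})$ and variance at most $(2/k)^d=O(n^{-1/4})$. Thus $\operatorname{dist}(p_f)=\Omega(C_1\epsilon)$ with probability $1-o(1)$.

Since $\nu_{no}$ and $\nu_{yes}$ have the same mean, $\mathbb Ef(u,v)\le1+o(1)$. By Markov's inequality, $\|p_f\|_1\le2$ with probability $1-o(1)$. Taking $C_1$ large finishes the proof. $\square$

### 3.2 Proof of the Lower Bound

*Proof of Theorem 2.* Starting from $D_{no}$, change the law of each $\phi^z$ to $\nu_{yes}$. Lemma 10 applies: for $J=0$ we have $a=t=1$, and for $J\ge1$ the bounds are as in Lemma 11. Then change each $F_j+Y_j$ to $G_j$. The law of the data moves by at most $(J+1)n^{-d}=o(1)$ in total.

With probability $1-o(1)$, the data supply at least $N/2$ independent samples from $p_f/\|p_f\|_1$. By Lemma 12, no tester can succeed with that many. Since $\Lambda_\zeta\le\ell^2$,
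$$N^*\ge\frac{c^dk^dm}{2\mu^2}\ge\frac{(c'K(\Lambda_\zeta\epsilon))^d}{\epsilon^2\ell^3}.$$
We combine this with the known bound $\Omega(n^{d/2}/\epsilon^2)$. That bound alone covers the cases we set aside, since $K(\Lambda_\zeta\epsilon)=O(\sqrt n)$ when $n$ is bounded or $\epsilon>n^{-1/3}$. $\square$

To compare conventions, and again in Section 4, we need a standard fact; compare [BRY14].

**Fact 13.** Let $f$ and $\delta\ge0$ be functions on a finite poset. A monotone $g$ with $|f-g|\le\delta$ exists exactly when $f_y-f_x\le\delta_x+\delta_y$ for all $x\le y$; one may take $g_x=\max_{y\ge x}(f_y-\delta_y)$. By linear programming duality, $\operatorname{dist}(f)$ is the maximum of $\sum_{x<y}\omega_{xy}(f_y-f_x)$ over fractional matchings $\omega$.

For the strict order of [CKZ24], replace each bin by a cube of side $2d$ and spread its mass uniformly. This preserves monotonicity. For each matched pair $x<y$, match position $a$ in the cube of $x$ with position $a+(1,\dots,1)$ in the cube of $y$. These pairs are strictly ordered, and they use a fraction $(1-1/(2d))^d\ge1/2$ of the positions.

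So Theorem 2 holds for the strict order with $(n,\epsilon)$ replaced by $(n',4\epsilon)$, for any $3\le n'\le n/(2d)$. Even the crude choice $n'=\lfloor\min(n/(2d),1/\epsilon)\rfloor$ improves the logarithmic exponents $7$ and $3$ in [CKZ24] to $3$ and $2$.

## 4 A Nearly Matching Tester

Parameters are chosen afresh in this section, and all constants are absolute. Learning $p$ takes $O(n^d/\epsilon^2)$ samples. This proves Theorem 3 when $n$ is bounded, and also when $d\ge\ell$ and $\epsilon<n^{-2}$. We therefore assume that $n$ is large, and that $\epsilon\ge n^{-2}$ whenever $d\ge\ell$. Each step of a tester uses fresh samples.

### 4.1 Construction of Brackets

A *bracket* is a pair of monotone functions $0\le V\le U$ on $[n]^d$. We write $\operatorname{clip}(f)$ for the pointwise nearest function to $f$ between $V$ and $U$.

In this subsection we regard $p$ as a step function on $(0,\infty)^d$. On $(0,\infty)$, let $E_\mu$ average over each interval $(e^{a\mu},e^{(a+1)\mu}]$, $a\in\mathbb Z$, and let
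$$S_\mu^\pm f(x)=(E_\mu f)(e^{\mp\mu}x).$$
The operators $S_\mu^\pm$ are positive, preserve monotonicity, and multiply integrals by $e^{\pm\mu}$. For monotone $f$ we have $S_\mu^-f\le f\le S_\mu^+f$.

For $\mu\le1$, cut $(0,n]$ at the integers up to $\lceil1/\mu\rceil$ and at the points $e^{a\mu}$ beyond them. This gives $O(K(\mu))$ pieces. Averaging a step function over these pieces does not change its image under $E_\mu$. In particular, $E_\mu$ has rank $O(K(\mu))$ on step functions.

We return from $(0,\infty)^d$ to $[n]^d$ by averaging over unit cubes and restricting.

**Lemma 14.** Let $p$ be monotone and $0<\mu,\alpha\le1$. From $O(K(\mu))^d\ell/\alpha^2$ samples we can find, with probability $0.99$, a bracket with $V\le p\le U$ and $\|U-V\|_1\le2(d\mu+\alpha)e^{d\mu}$.

*Proof.* Consider the $O(K(\mu))^d$ products of the pieces above. Bernstein's inequality and Cauchy–Schwarz give simultaneous confidence intervals for their masses, of total length at most $\alpha$. Apply $S_\mu^+$ in every coordinate to the histogram of upper ends, and $S_\mu^-$ to the histogram of lower ends.

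This yields $V^0\le p\le U^0$ with $\|U^0\|_1\le(1+\alpha)e^{d\mu}$ and $\|V^0\|_1\ge(1-\alpha)e^{-d\mu}$. Take $U_x=\min_{y\le x}U^0_y$ and $V_x=\max_{y\ge x}V^0_y$. $\square$

In high dimension, a much narrower bracket contains almost all of $p$.

**Lemma 15.** Let $p$ be monotone, $d\ge\ell$, $n^{-3}\le\mu\le1/100$ and $1\le b\le d$. From $O(K(\mu))^d$ samples we can find, with probability $1-1/(100d)$, a bracket with
$$\|U-p\|_1+\|p-V\|_1=O(b\mu e^{12b\mu}),\qquad\|p-\operatorname{clip}(p)\|_1=O(\mu e^{-b}).$$

*Proof.* Let $J_1,\dots,J_d$ be independent nonnegative integers with $\Pr(J_i\ge j)=e^{-3bj/d}$. Put $\mu_i=2^{-J_i}\mu$, $\tau=\sum_i\mu_i$ and $\mathcal T^\pm=\mathbb E\bigotimes_iS_{\mu_i}^\pm$. Since $\Pr(J_i=j)\le3b/d$,
$$\mathbb Ee^{a\tau}\le e^{12ab\mu}\qquad(0\le a\le3).\tag{2}$$
The functions $\mathcal T^-p\le p\le\mathcal T^+p$ are monotone, and they are within $e^{12b\mu}-1$ of $p$ in $L^1$. It suffices to learn both within $O(\mu e^{-b})$ by monotone functions, and then replace the lower estimate by the minimum of the two. We do this by constructing a net.

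Let $H_0=E_\mu$ and $H_j=E_{2^{-j}\mu}-E_{2^{1-j}\mu}$. The products $H_{\mathbf j}=\bigotimes_iH_{j_i}$ are orthogonal projections summing to the identity. Let $H=\sum_{|\mathbf j|\le d}H_{\mathbf j}$. Its rank on step functions is at most $\binom{2d}{d}2^dO(K(\mu))^d=O(K(\mu))^d$.

Let $B\subseteq[n]^d$ be a down-set of size $s$. Each axis-parallel line meets $B$ in an initial segment. So averaging at scale $2^{-j}\mu$ in one coordinate changes $1_B$ by at most $2^{-j}\mu s$ in squared $L^2$ norm. Summing over coordinates and scales gives $\sum_{\mathbf j}|\mathbf j|\,\|H_{\mathbf j}1_B\|_2^2\le2d\mu s$. Hence $\|1_B-H1_B\|_2^2\le2\mu s$.

Suppose $B'$ is another down-set of size $s$, and $g=1_B-1_{B'}$ has $\|Hg\|_2^2\le e^{-3b}\mu s$. Then $|B\triangle B'|\le9\mu s$, and $\tilde g=(\bigotimes_iE_{\mu_i})g$ satisfies
$$\mathbb E\|\tilde g\|_2^2=\sum_{\mathbf j}e^{-3b|\mathbf j|/d}\|H_{\mathbf j}g\|_2^2\le9e^{-3b}\mu s.$$
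The boxes cut by $B$ lie between two dilates of $B$, so they have volume at most $(e^\tau-e^{-\tau})s$. The same holds for $B'$. Thus the support of $\tilde g$ has volume at most $(2e^\tau-2e^{-\tau}+9\mu)s$. By Cauchy–Schwarz and (2),
$$\|\mathcal T^\pm g\|_1\le\big(\mathbb E[e^{2\tau}|\operatorname{supp}\tilde g|]\ \mathbb E\|\tilde g\|_2^2\big)^{1/2}=O\big(\mu s\sqrt b\,e^{18b\mu-3b/2}\big)=O(\mu e^{-b}s).$$
Cover a Euclidean ball in the range of $H$ for each $s$. This gives $\exp(O(K(\mu))^d)$ down-sets such that every $B$ has a representative $B'$ as above. Here we used $b+\log(1/\mu)=O(d)$.

Let $\eta=\mu e^{-2b}\ge2^{-O(d)}$. Round the values of $p$ down to $0$ or to the numbers $\eta n^{-d}(1+\eta)^i$. This costs $O(\eta)$ in $L^1$. It writes the result as a combination of $2^{O(d)}$ indicators of down-sets, with fixed positive coefficients. Replace each down-set by its representative. Since $\mathcal T^\pm$ has $L^1$ operator norm at most $e^b$, the class $\{\mathcal T^\pm p:p\text{ monotone}\}$ has an $O(\mu e^{-b})$-net of size $\exp(O(K(\mu))^d)$. Doubling the radius, we may take the net inside the class.

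Finally, $\mathcal T^\pm$ is a known multiple of a Markov kernel, so we can sample from the normalized $\mathcal T^\pm p$. Given $M$ densities, one of which is within $\eta'$ of the truth, the minimum distance estimate [DL01] selects one within $O(\eta')$ from $O(\log(M/\beta)/\eta'^2)$ samples, with failure probability $\beta$. We need only $\eta'\ge2^{-O(d)}$, so $O(K(\mu))^d$ samples suffice. $\square$

### 4.2 A Weighted $\chi^2$ Test

Write $\|g\|_W^2=\sum_xg_x^2/W_x$, so that $\|g\|_1^2\le\|W\|_1\|g\|_W^2$. Given a partition of $[n]^d$, let $\bar g$ be the result of averaging $g$ over each part.

**Lemma 16.** Let $V\ge0$, $0<w,\beta\le1$ and $W\ge w(V+n^{-d})$. From $O(n^{d/2}/\beta^2)$ samples of any $p$ we can estimate $\Phi=\|p-V\|_W^2$ within $\Phi/2+\beta^2/w$, with probability $0.99$. The same holds for $\Phi=\|p-\bar p\|_W^2$, provided $V$ and $W$ are constant on each part and $\|p-V\|_W^2\le1/w$.

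*Proof.* In both cases $\Phi=\|R(p-V)\|_W^2$ for a known orthogonal projection $R$. Let $X$ and $X'$ be independent vectors of Poisson counts with means $Np$, divided by $N$. Then $\langle R(X-V),R(X'-V)\rangle_W$ is an unbiased estimate.

Its variance is at most $2\sigma\Phi+\sigma^2$, where $\sigma$ is the Hilbert–Schmidt norm of the covariance of $X$ in this inner product:
$$\sigma^2=\sum_x\frac{p_x^2}{N^2W_x^2}\le\frac{2n^d}{N^2w^2}\big(1+w\|p-V\|_W^2\big).$$
By Chebyshev's inequality the error is at most $\Phi/4+O(\sigma)$. Take $N$ to be a large multiple of $n^{d/2}/\beta^2$. $\square$

*Proof of Theorem 3 when $d\ge\ell^2$ or $\epsilon>n^{-1/3}$.* First let $d\ge\ell$, and let $\mu$ be a small multiple of $\epsilon$. Obtain brackets $(V_b,U_b)$ from Lemma 15 for $1\le b<d$, and from Lemma 14 with $\alpha=\mu$ for $b=d$. Make them nested by taking running minima and maxima. Put
$$W=\sum_be^{-b/2}(U_b-V_b)+\mu(V_1+n^{-d}).$$

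Suppose $p$ is monotone. Then $\|U_b-V_b\|_1=O(b^2\mu e^{12b\mu})$, so $\|W\|_1=O(\mu)$. Let $p_b$ be $p$ clipped to bracket $b$, and let $p_0=V_1$. We have $|p_b-p_{b-1}|\le e^{b/2}W$ and $\|p_b-p_{b-1}\|_1=O(\mu e^{-b})$. Since $p_d=p$,
$$\|p-V_1\|_W\le\sum_bO(\sqrt\mu\,e^{-b/4})=O(\sqrt\mu).$$

The tester checks that $\|W\|_1=O(\mu)$, and uses Lemma 16 with $w=\beta=\mu$ to check that $\|p-V_1\|_W^2=O(\mu)$. Together these certify $\operatorname{dist}(p)=O(\mu)<\epsilon$. The cost is $O(n^{d/2}/\epsilon^2)+O(K(\epsilon))^d$. This suffices when $d\ge\ell^2$. It also suffices when $\epsilon>n^{-1/3}$, since then $K(\epsilon)=o(\sqrt n)$.

If $d<\ell$ and $\epsilon>n^{-1/3}$, let $w$ be a small multiple of $\epsilon$. Apply Lemma 14 with $\mu=w/d$ and $\alpha=w$, and run the same test with $W=U-V+w(V+n^{-d})$. The bracket costs $O(\ell^2n^{1/3})^d\ell/\epsilon^2\le n^{d/2}/\epsilon^2$ samples. $\square$

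### 4.3 Distance from Monotone

For the remaining case we must bound $\operatorname{dist}(f)$ using only pairs on lines. Fix a bracket with $W=U-V>0$. Write $x\prec y$ if $x\le y$ and they differ in exactly one coordinate.

For $x\le y$ put $W_{xy}=U_x-V_y$, so that $W_{xy}\ge\max(W_x,W_y)$. Say the pair *overlaps* if $V_x\le U_y$, in which case $W_{xy}\le W_x+W_y$. If $V\le f\le U$, every pair $x\le y$ with $f_y>f_x$ overlaps.

**Lemma 17.** Let $V\le f\le U$, $\gamma>0$ and $v_{xy}=(f_y-f_x-\gamma W_{xy})_+$. Then
$$\operatorname{dist}(f)^2\le16d\,\|W\|_1\Big(\gamma^2\|W\|_1+\sum_{x\prec y}\frac{v_{xy}}{|x-y|}\Big).$$

*Proof.* Let $\mathcal M_i$ be the cone of functions that are monotone in direction $i$.

*One direction.* Let $h_z$ be the sum of $v_{xy}/|x-y|$ over the pairs $x\prec y$ having $z$ as an endpoint. If $x\prec y$ and $f_y>f_x$, average over the points $z\ne x$ of the segment joining them:
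$$f_y-f_x\le2\gamma W_{xy}+\frac1{|x-y|}\sum_z(v_{xz}+v_{zy})\le2\gamma(W_x+W_y)+h_x+h_y.$$
Apply Fact 13 on each line and clip the result. This gives $g_i\in\mathcal M_i$ with $|f-g_i|\le\min(2\gamma W+h,W)$, and so
$$\|f-g_i\|_W^2\le8\gamma^2\|W\|_1+2\|h\|_1.\tag{3}$$

*Combining directions in $L^2$.* Let $\Pi_i$ be the Euclidean projection onto $\mathcal M_i$, and let $F_i(g)=\|g-\Pi_ig\|_2^2$. We claim that, for every $g$,
$$\min_{g'\text{ monotone}}\|g-g'\|_2^2\le F(g):=\sum_iF_i(g).\tag{4}$$
Isotonic regression on a line preserves the pointwise order, so $\Pi_i$ maps $\mathcal M_j$ into itself. It is also a contraction, so $F_j(\Pi_ig)\le F_j(g)$. The function $F_j$ is convex with gradient $2(g-\Pi_jg)$. It follows that $\langle g-\Pi_ig,g-\Pi_jg\rangle\ge0$.

Therefore $\|\nabla F\|_2^2\ge4F$, which means $\|\nabla\sqrt F\|_2\ge1$ wherever $F>0$. For $0<c<1$, a minimizer $g'$ of $\sqrt{F(g')}+c\|g-g'\|_2$ must then have $F(g')=0$. So $g'$ is monotone and $c\|g-g'\|_2\le\sqrt{F(g)}$. Letting $c\to1$ proves (4).

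*Inserting the weights.* Let $\omega$ be an optimal fractional matching for $f$, supported on violated pairs. For $a<b$ let $C_{ab}=\{x:a\le V_x,\ U_x\le b\}$. Redefine $f$ and every $g_i$ to be a common large constant on the down-set $\{U>b\}$, and its negative at the other points outside $C_{ab}$. Each $g_i$ stays in $\mathcal M_i$, so (4) gives
$$\sum_{x,y\in C_{ab}}\omega_{xy}(f_y-f_x)^2\le2\sum_i\sum_{x\in C_{ab}}(f-g_i)_x^2.$$
Integrate this against $2(b-a)^{-3}\,da\,db$. A point $x$ receives weight $1/W_x$, and a pair $x\le y$ receives weight $1/W_{xy}$. Hence
$$\sum_{x<y}\omega_{xy}\frac{(f_y-f_x)^2}{W_{xy}}\le2\sum_i\|f-g_i\|_W^2.$$
Since $\sum\omega_{xy}W_{xy}\le\|W\|_1$, Cauchy–Schwarz and (3) finish the proof. $\square$

### 4.4 Proof of the Upper Bound

It remains to prove Theorem 3 for $d<\ell^2$ and $\epsilon\le n^{-1/3}$. For small constants $c_0$ and $c_1$, put
$$m=2\Big\lfloor\frac{c_0\ell}{\log\ell}\Big\rfloor,\qquad\gamma=\Big(\frac{25\log\ell}{m}\Big)^2,\qquad w=\frac{c_1\epsilon}{\gamma\sqrt d},$$
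$$\mu=\frac{w}{\min(d,\ell)},\qquad\eta=\frac{w}{\ell^{12}},\qquad N=\frac{K(\mu)^d}{w^2}.$$
Then $w\le\ell^2n^{-1/3}$, $K(\mu)\ge n^{1/4}$ and $\mu=\Theta(\Lambda_0\epsilon/\log^4\ell)$.

Partition $[n]^d$ into *boxes*, the products of the nonempty sets $[n]\cap(ne^{-(a+1)\eta},ne^{-a\eta}]$. Replacing a nonnegative monotone $g$ by its maximum or its minimum on each box changes it by $O(d\eta)\|g\|_1$. To see this, treat one coordinate at a time and decompose each line into indicators of initial segments.

The function $u_x=\prod_i[K(\eta)(1+\eta x_i)]^{-1}$ is monotone and has total mass at most $1$. A side containing $x_i$ has $\Omega(1+\eta x_i)$ points, and $K(\eta)\le\ell^{12}K(\mu)$. So $u$ gives each box mass at least $\ell^{-13d}K(\mu)^{-d}$.

**Step 1: a bracket.** For monotone $p$, we find a bracket that is constant on boxes and satisfies
$$\|W\|_1=O(w),\qquad W\ge w(V+n^{-d}+u),\tag{5}$$
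and for which $\rho=p-\operatorname{clip}(p)$ satisfies
$$|\rho|\le\ell W,\qquad\|\rho\|_1=O(w/n).\tag{6}$$
Start from the exact bracket of Lemma 14 with $\alpha=w$. If $d\le\ell$, it has width $O(w)$ in $L^1$ and $\rho=0$.

If $d>\ell$, it has width $O(\ell w)$. In that case we also take the bracket of Lemma 15 with $b=\lfloor\ell\rfloor$, and clip it into the exact one. We then average the exact and the clipped brackets, with weights $1/\ell$ and $1-1/\ell$. The result has width $O(w)$ and satisfies (6).

In either case, add $w(U+n^{-d}+u)$ to $U$. Then replace $U$ by its maximum and $V$ by its minimum on each box. The tester rejects if it has not obtained a bracket satisfying (5).

**Step 2: flatness on boxes.** For monotone $p$, (5) and (6) give
$$\|p-V\|_W^2=O(w),\qquad\|p-\bar p\|_W^2=O(d\eta+\ell w/n)=O(w\ell^{-10}).$$
On the other hand, $c_1^2\epsilon^2/w=d\gamma^2w\ge w\ell^{-4}$. So two uses of Lemma 16, costing $O(n^{d/2}/\epsilon^2)$ samples, pass a monotone $p$. They certify first that $\|p-V\|_W^2\le1/w$, and then that $\|p-\bar p\|_W^2\le c_1^2\epsilon^2/w$. The latter implies $\|p-\bar p\|_1=O(c_1\epsilon)$.

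**Step 3: large deviations.** Take Poisson counts with means $Np$, divide by $N$, and average over boxes to get $\hat p$. On a box $B$, (5) gives $1/(N|B|)\le\ell^{13d}wW$ and $w\bar p\le W+|\bar p-V|$. Put $G=d\ell^{13d+1}$. By Bernstein's inequality, with probability $0.99$ we have on every box
$$|\hat p-\bar p|=O\big(\sqrt{\bar p\,GwW}+GwW\big)\le\tfrac12|\bar p-V|+O(GW).$$
Reject if $|\hat p-V|$ exceeds a large multiple of $GW$ anywhere. A monotone $p$ passes by (6), and passing certifies $|\bar p-V|\le\ell^{O(d)}W$. For a fresh copy of $\hat p$ this gives
$$\mathbb E(\hat p_x-V_x)^2\le\ell^{O(d)}W_x^2.\tag{7}$$

**Step 4: a polynomial statistic.** Let $P(t)=\ell^{-20}T_{m/2}(1+2t)^2$. It is at most $\ell^{-20}$ on $[-1,0]$, and the absolute values of its coefficients sum to $2^{O(m)}$. Also $P(\gamma)\ge\ell^{-20}e^{m\sqrt\gamma}/4\ge2$. Since $P$ is nonnegative, and convex on $[0,\infty)$, we get $P(t)\ge(t-\gamma)_+$ for all real $t$. Define
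$$\Psi(g)=\sum_xW_x\left[P\Big(\frac{g_x-U_x}{W_x}\Big)+P\Big(\frac{V_x-g_x}{W_x}\Big)\right]+\sum_{\substack{x\prec y\\ \text{overlapping}}}\frac{W_{xy}}{|x-y|}P\Big(\frac{g_y-g_x}{W_{xy}}\Big).$$
The weights $1/|x-y|$ of the pairs containing a given point sum to $O(d\ell)$.

Take $m$ independent copies of $\hat p$. In $\Psi(\bar p)$, replace the $i$th power of each argument of $P$ by the product of its estimates from the first $i$ copies. The result $\hat\Psi$ is unbiased, and it is affine in the empirical mass of each box in each copy.

In the derivative with respect to one such mass, the outer factors $W_x$ and $W_{xy}$ cancel. By (7) and independence, that derivative has second moment at most $\ell^{O(dm)}$. The variances of all the empirical masses sum to $m/N$. So, for small $c_0$, the Efron–Stein inequality gives
$$\operatorname{Var}\hat\Psi\le\ell^{O(dm)}/N\le w^2n^{-d/8}.$$
The tester accepts if $\hat\Psi\le w\ell^{-12}$.

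**Completeness.** Let $p$ be monotone. Then $g=\overline{\operatorname{clip}(p)}$ is monotone and lies in the bracket. Every argument of $P$ in $\Psi(g)$ lies in $[-1,0]$, so $\Psi(g)=O(d\ell w\ell^{-20})=O(w\ell^{-17})$.

By (6), the arguments remain $O(\ell)$ on the segment from $g$ to $\bar p=g+\bar\rho$. Hence $|\Psi(\bar p)-\Psi(g)|\le\ell^{O(m)}\|\rho\|_1\le w/\sqrt n$ for small $c_0$. The tester accepts.

**Soundness.** Suppose the tester accepts and none of its estimates fails. Then $\Psi(\bar p)\le2w\ell^{-12}\le\gamma^2w$. Let $f=\operatorname{clip}(\bar p)$. The first sum in $\Psi$ gives $\|\bar p-f\|_1\le\gamma\|W\|_1+\Psi(\bar p)=O(\gamma w)$.

Because $U$ and $V$ are monotone, $f_y-f_x\le(\bar p_y-\bar p_x)_+$ for $x\le y$. So the second sum in $\Psi$ bounds the sum in Lemma 17, and $\operatorname{dist}(f)=O(\sqrt d\,\gamma w)$. Together with Step 2, this gives $\operatorname{dist}(p)=O(c_1\epsilon)<\epsilon$.

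The failure probabilities sum to less than $1/3$. Apart from Step 2, the number of samples is
$$\frac{O(K(\mu))^d\,\ell}{w^2}\le\frac{O\big(K(\Lambda_0\epsilon)\log^4\ell\big)^d\log^8\ell}{\epsilon^2\ell^3}.$$
This proves Theorem 3. $\square$

## 5 Conclusion

We have shown that the base of the sample complexity of monotonicity testing is $\sqrt n+K(\Lambda_0\epsilon)$, up to a factor $(\log n)^{o(1)}$ and the prefactors displayed in Theorems 2 and 3. The saving of $\log^2n$ in the base that polynomial statistics give in low dimension shrinks as $d$ grows, and disappears near $d=\log^2n$.

Two questions remain. One is whether the base is $\Theta(\sqrt n+K(\Lambda_0\epsilon))$ for every $d$, as we proved for $d\ge\log^{2+\zeta}n$. The other is whether the net in Lemma 15 can be replaced by an efficient estimator.
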